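# A Short Proof of Near Optimal Differentially Private Learning of Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Lyu, Nelson, Sarlós and Stemmer proved that thresholds over a finite ordered domain $X$ can be learned properly with $(\varepsilon,\delta)$-differential privacy, error $\xi$ and confidence $1-\beta$ from $O\big(\frac{\log^*|X|}{\xi\varepsilon}\log^2\frac{\log^*|X|}{\beta\delta}\big)$ examples. Their proof rests on the Reorder-Slice-Compute paradigm. We give a short, elementary proof that avoids this paradigm and uses no composition theorem. Each level of our recursion makes its final choice using a *fixed* number of smallest points, but deletes a larger, *random* number of them. Privacy then follows from an induction with two cases. The argument also replaces the squared logarithm by a single one.

## 1 Introduction

A private learner [KLNRS08] receives labeled examples from an unknown distribution. It must output an accurate hypothesis whose distribution depends only slightly on any one example, in the following sense.

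**Definition 1.1** ([DMNS06]). A randomized algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private (DP)* if
$$\Pr[\mathcal A(D)\in F]\le e^{\varepsilon}\Pr[\mathcal A(D')\in F]+\delta$$
for every set $F$ of outputs, whenever $D'$ is obtained from $D$ by replacing one entry.

We study the *threshold functions* over a finite totally ordered domain $X$. For $u\in X$, the threshold $f_u$ labels $x$ by $1$ if $x\le u$, and by $0$ otherwise. A learner is *proper* if it always outputs a threshold.

### 1.1 On the known bounds for privately learning thresholds

We first suppress all parameters other than $|X|$. Beimel et al. [BNS13] gave a private learner using $\widetilde O(8^{\log^*|X|})$ examples. This was improved to $\widetilde O(2^{\log^*|X|})$ by Bun et al. [BNSV15], and to $\widetilde O((\log^*|X|)^{1.5})$ by Kaplan et al. [KLMNS20]. Cohen et al. [CLNSS23] reached $\widetilde O(\log^*|X|)$, nearly matching the $\Omega(\log^*|X|)$ lower bounds of [BNSV15, ALMM19].

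The proof in [CLNSS23] has several layers. It first establishes a privacy theorem for the Reorder-Slice-Compute (RSC) paradigm, using a synchronization mapping and an interactive simulation. It then runs the exponential and choosing mechanisms inside RSC. Finally, it composes the result concurrently with AboveThreshold and a separate stopping routine.

Two recent works characterize private sample complexity for general classes, allowing improper learners. Dharangutte and Sanyal [DS26] use a parameter called the stable radius. Yu, Deng and Liu [YDL26] use the growth of neighborhoods of samples, and turn growth bounds into learners by a minimax argument. In either framework, the parameter must still be bounded for the class at hand.

For thresholds, [YDL26, Theorem 7.1] obtains the tight order $\log^*|X|\cdot\log\log^*|X|$, at constant accuracy, confidence and $\varepsilon$, with $\delta=n^{-c}$ for a fixed $c>1$. So the saving of one logarithm is already known in that regime. (Our account follows the overview in [YDL26]. We have not compared our recursion with the calculation in its Section 7.)

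### 1.2 Our contributions

We give a direct proof of the main theorem of Cohen et al. [CLNSS23, Theorem 3.9], for the whole range of parameters and with a slightly better bound.

**Theorem 1.2** (Informal version of Theorem 3.6). *Thresholds over $X$ have an explicit, proper, $(\varepsilon,\delta)$-DP learner with sample complexity*
$$O\left(\frac{\log^*|X|\cdot\log\frac{\log^*|X|}{\delta}+\log\frac1\beta}{\xi\varepsilon}\right).$$

The only outside result we use is the Chernoff bound. We do not revisit the results of [CLNSS23] on quasi-concave optimization.

#### 1.2.1 The recursion of Kaplan et al.

An *interior point* of a nonempty dataset $D$ is a point $y$ with $\min D\le y\le\max D$. Bun et al. [BNSV15] reduced learning thresholds to finding such a point privately, and attacked that problem by recursing on the levels of a binary tree over $X$.

We follow the outline of the TreeLog algorithm of [KLMNS20], as do Cohen et al. First trim the data. If some vertex of the tree has many points under both children, stop there. Otherwise the data is concentrated along one path. Record the levels at which points leave this path, and recursively find an interior level. The vertex at that level supplies three candidates, and the trimmed points are used to choose among them. The difficulty is to avoid paying in privacy at each of the $\log^*|X|$ stages.

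#### 1.2.2 Reading fewer points than we delete

Randomizing the number of trimmed points was considered in [BNSV15, KLMNS20, SS21] and analyzed in [CLNSS23]. In RSC, the *whole* random slice is handed to the subsequent computation. A new point near the boundary of the slice can then affect both this computation and the remaining data. That can happen in several rounds, which is why the two executions need to be synchronized.

Our main observation is that this interaction disappears if we read only the $t$ smallest points but delete $t+T$ of them, with $T$ random. Consider inserting a point.

- If it is not among the $t$ smallest, the points that we read do not change. The difference passes to the recursive call at no cost.
- If it is among the $t$ smallest, a shift of $T$ by one makes the remaining datasets *identical*. We pay a constant here and nothing in the recursion.

Which case holds does not depend on $T$. The privacy loss is therefore the maximum of the two losses, rather than their sum. (Fixed-size slices at noisy positions also appear, for a single ordering of the data, in the quantile algorithm of Imola et al. [IBK+25].)

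#### 1.2.3 A one-sided analysis

We only prove that inserting a point cannot make an event much *more* likely. Subsampling the input once supplies the reverse inequality. This device is due to Ghazi et al. [GKKMS24], and we include the short calculation.

It simplifies the stopping test considerably. An insertion can only reduce the probability of continuing, so continuing costs nothing. Moreover, our noise is bounded, so the recursion is entered only on datasets for which the embedding preserves adjacency exactly.

### 1.3 Paper structure

Section 2 introduces one-sided privacy and our only selection rule. Section 3 presents the algorithm, analyzes it, and derives the learner.

## 2 One-Sided Private Selection

**Notation.** Let $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. A dataset is a finite multiset, and points are counted with multiplicity. We write $D+x$ for $D$ with one more copy of $x$. The symbol $\bot$ denotes failure. Inside $O(\cdot)$, logarithms and $\log^*$ are taken to be at least $1$.

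For random variables $U,V$, write $U\preceq_{K,\gamma}V$ if $\Pr[U\in F]\le K\Pr[V\in F]+\gamma$ for every set $F$. Integrating over level sets gives
$$\mathbb E\,g(U)\le K\,\mathbb E\,g(V)+\gamma\qquad\text{for every $g$ with values in $[0,1]$.}\tag{1}$$
In particular, the relation survives applying the same randomized map to both sides.

**The noise.** Fix an integer $t\ge2$ and let $\eta=2^{1-t}$. Let $T$ take values in $[t]$, with
$$\Pr[T\le j]=2^{j-t}\qquad(j\in[t]).$$
Then $\Pr[T=1]=\eta$, and $\Pr[T=j+1]\le2\Pr[T=j]$ for all $j\ge1$. Hence
$$T-1\preceq_{2,\eta}T.\tag{2}$$

**The selection rule.** Procedure $\mathtt{First}(c)$ takes a finite list of items with nonnegative integer scores $c$. It scans the list, drawing a fresh copy of $T$ for each item, and returns the first item whose score is at least its draw. If there is none, it returns $\bot$. This is a truncated, one-sided form of AboveThreshold (compare [GKKMS24]). Like the choosing mechanism of [BNS13], it ignores items of score zero.

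**Lemma 2.1.**

1. *An item returned by $\mathtt{First}(c)$ has positive score. If some item has score at least $t$, then that item or an earlier one is returned.*
2. *Suppose that $c\le c'\le c+1$ on all items, and that at most $r$ items have $c=0$ and $c'=1$. Then $\mathtt{First}(c')\preceq_{2,r\eta}\mathtt{First}(c)$, and $\bot$ is no more likely under $c'$ than under $c$.*

*Proof.* Part 1 holds because $1\le T\le t$. For part 2, raising the scores cannot increase the probability of reaching a given item, or the end of the list. Each exceptional item, once reached, is accepted under $c'$ with probability $\eta$. For every other item the acceptance probability at most doubles, since $\Pr[T\le j+1]\le2\Pr[T\le j]$ for $j\ge1$. Now sum over the outcomes in any set $F$. ∎

## 3 Learning Thresholds via Interior Points

### 3.1 Setup

**Blocks.** Consider the domain $[2^d]$. For $0\le\ell\le d$, partition it into consecutive intervals of length $2^\ell$, called the *blocks of level $\ell$*. A block of positive level consists of two *halves*, which are blocks of the preceding level. The *midpoint* of such a block is the last point of its left half. The midpoint of a singleton is its only point. The *landmarks* of a block are its first point, its midpoint and its last point.

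For a dataset $R$, let $w_R(I)$ be the number of its points in a block $I$. Call $I$ *heavy* if $w_R(I)\ge t$. Define the score
$$s_R(I)=\begin{cases}w_R(I)&\text{if $I$ is a singleton,}\\ \min\{w_R(I_0),w_R(I_1)\}&\text{if $I$ has halves $I_0,I_1$.}\end{cases}$$

**Lemma 3.1.** *If $s_R(I)>0$, then the midpoint of $I$ is an interior point of $R$. Inserting a point into $R$ raises each score by $0$ or $1$, and raises at most two scores from $0$ to $1$.*

*Proof.* Only the last assertion needs an argument. Suppose that inserting $z$ raises the score of a block $I\ne\{z\}$ from $0$ to $1$. Then $z$ lies in a half of $I$ that misses $R$, while the other half meets $R$. So $I$ is the smallest block that contains $z$ and meets $R$. ∎

**The embedding.** Call $R$ *thin* if $s_R(I)<t$ for every block $I$. A thin dataset has no heavy singleton. It also has *at most one heavy block at each level*, since two such blocks would lie in different halves of the smallest block containing both.

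For thin $R$, let $h_i$ be the lowest level at which some block contains at least $i$ points of $R$. Define the multiset
$$E(R)=\{h_t,h_{t+1},\dots,h_{|R|}\},$$
which is empty if $|R|<t$. Since $1\le h_t\le\dots\le h_{|R|}\le d$, this is a dataset of $(|R|-t+1)_+$ points over $[d]$. It is essentially the embedding of [KLMNS20], written without reference to a path.

**Lemma 3.2.** *Let $R$ be thin.*

1. *If $\ell$ is an interior point of $E(R)$, then $R$ has exactly one heavy block at level $\ell$, and one of its landmarks is an interior point of $R$.*
2. *If $R+z$ is also thin, then $E(R+z)$ equals $E(R)$ or $E(R)+h$ for some $h$.*

*Proof.* For part 1, a heavy block $I$ at level $\ell$ exists because $\ell\ge h_t$, and it is unique by thinness. If some point of $R$ lies outside $I$, then the endpoint of $I$ on that side is an interior point of $R$. Otherwise $I$ contains all of $R$. Since $1\le\ell\le h_{|R|}$, neither half of $I$ contains all of $R$, so the midpoint is an interior point.

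For part 2, the number of elements of $E(R)$ that are at most $\ell$ is
$$\Big(\max_I w_R(I)-t+1\Big)_+=\sum_I\big(w_R(I)-t+1\big)_+,$$
where $I$ ranges over the blocks of level $\ell$. The equality holds because at most one of them is heavy. The same formula holds for $R+z$.

Inserting $z$ raises the sum by one if the level-$\ell$ block containing $z$ is heavy for $R+z$, and otherwise leaves it unchanged. If this condition holds at one level, it holds at all higher levels. Thus $E(R+z)=E(R)+h$, where $h$ is the lowest such level, or $E(R+z)=E(R)$ if there is none. ∎

### 3.2 The algorithm

Let $X_0=[1]$ and $X_k=[2^{|X_{k-1}|}]$. Then $\log^*N$ is the least $k$ with $N\le|X_k|$, and $E$ maps thin datasets over $X_k$ to datasets over $X_{k-1}$. The following two procedures accept datasets over $X_k$ of any size.

> **Procedure $\mathtt{Point}_k(D)$**
>
> 1. Draw $T$. Let $R$ be $D$ with its $t+T$ smallest points deleted (empty if there are not that many).
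> 2. Let $I\gets\mathtt{Block}_k(R)$. If $I=\bot$, return $\bot$.
> 3. Return the output of $\mathtt{First}$ on the landmarks of $I$, in increasing order, with scores
> $$\rho_D(y)=\min\big\{t,\ |\{v\in D:v\le y\}|\big\}.$$

> **Procedure $\mathtt{Block}_k(R)$**
>
> 1. Run $\mathtt{First}$ on all blocks of $X_k$, in a fixed order, with scores $s_R$. If it selects a block, or if $k=0$, return its output.
> 2. Let $\ell\gets\mathtt{Point}_{k-1}(E(R))$. If $\ell=\bot$, return $\bot$. Otherwise return the heavy block of $R$ at level $\ell$.

By Lemma 2.1(1), Step 2 of $\mathtt{Block}_k$ is reached only when $R$ is thin. The next proof shows that the heavy block it asks for always exists.

### 3.3 Utility and privacy analysis

**Utility analysis.** The guarantee holds for every outcome of the noise.

**Theorem 3.3.** *$\mathtt{Point}_k(D)$ always returns either $\bot$ or an interior point of $D$. If $|D|\ge3t(k+1)$, it never returns $\bot$.*

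*Proof.* We use induction on $k$. Any block returned by $\mathtt{Block}_k(R)$ has a landmark $y^*$ that is an interior point of $R$. For Step 1, this follows from Lemmas 2.1(1) and 3.1. For Step 2, a level $\ell\ne\bot$ is an interior point of $E(R)$ by induction, so Lemma 3.2(1) supplies both the block and the landmark.

When a block is returned, $R$ is therefore nonempty. So at least $t$ points were deleted from $D$, all of them at most $y^*$, and $\rho_D(y^*)=t$. By Lemma 2.1(1), $\mathtt{Point}_k$ returns some $y\le y^*\le\max D$ with $\rho_D(y)>0$. The last condition means $y\ge\min D$. This proves the first assertion, and shows that $\mathtt{Point}_k$ fails only if $\mathtt{Block}_k$ does.

Now let $|D|\ge3t(k+1)$, so that $|R|\ge3tk+t$. If $k=0$, the only block has score at least $t$ and is selected. If $k\ge1$ and Step 2 of $\mathtt{Block}_k$ is reached, then $|E(R)|\ge3tk$, and the recursive call succeeds by induction. ∎

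**Privacy analysis.** Let $\gamma_k=(2k+5)\eta$. The multiplicative factor below does not depend on $k$.

**Theorem 3.4.** *For every dataset $D$ over $X_k$ and every $x\in X_k$,*
$$\mathtt{Point}_k(D+x)\preceq_{4,\gamma_k}\mathtt{Point}_k(D).$$

*Proof.* We use induction on $k$. Primed quantities refer to the execution on the larger dataset. We first show that, for all $R$ and $z$,
$$\mathtt{Block}_k(R+z)\preceq_{4,\gamma_k}\mathtt{Block}_k(R).\tag{3}$$
For $k=0$ this follows from Lemmas 2.1(2) and 3.1. For $k\ge1$, fix a set $F$ of outputs. Let $a$ be the probability that Step 1 returns a block in $F$, and let $q$ be the probability of reaching Step 2. The same two lemmas give
$$a'\le2a+2\eta\qquad\text{and}\qquad q'\le q.$$
If $q'=0$, we are done. Otherwise $R+z$ and $R$ are both thin. Let $b$ be the probability of an output in $F$, given that Step 2 is reached.

A block that is heavy for $R$ is also the unique heavy block of $R+z$ at its level. Hence both executions obtain their output from $\ell$ by the *same* map: take the heavy block of $R+z$ at level $\ell$, or $\bot$ if $\ell=\bot$. Lemma 3.2(2) and the induction hypothesis now give $b'\le4b+\gamma_{k-1}$. Therefore
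$$a'+q'b'\le2a+2\eta+q(4b+\gamma_{k-1})\le4(a+qb)+\gamma_k,$$
which proves (3). We turn to $\mathtt{Point}_k$, for any $k\ge0$.

**Case 1: at least $t$ points of $D$ are at most $x$.** Then $\rho_{D+x}=\rho_D$, so both executions apply the same randomized map to the output of $\mathtt{Block}_k$. Fix the same value of $T$ in Step 1 of both. If $|D|<t+T$, then $R'$ and $R$ are both empty. Otherwise $R'=R+\max\{x,v\}$, where $v$ is the $(t+T)$-th smallest point of $D$. Apply (3) and average over $T$.

**Case 2: fewer than $t$ points of $D$ are at most $x$.** Then $x$ is among the $t$ smallest points of $D+x$. Deleting the $t+T$ smallest points of $D+x$ thus leaves the same dataset as deleting the $t+T-1$ smallest points of $D$. By (2), we have $R'\preceq_{2,\eta}R$, and hence $I'\preceq_{2,\eta}I$.

Fix a set $F$ of outputs. Let $g(J)$ be the probability that the final output lies in $F$ when $\mathtt{Block}_k$ returns $J$. A block has at most three landmarks, so Lemma 2.1(2) gives $g'(J)\le2g(J)+3\eta$. This also holds for $J=\bot$. By (1),
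$$\mathbb E\,g'(I')\le2\,\mathbb E\,g(I')+3\eta\le4\,\mathbb E\,g(I)+5\eta.$$
Since $5\eta\le\gamma_k$, the proof is complete. ∎

### 3.4 The near optimal learner

Given $X$ and $\varepsilon,\delta\in(0,1)$, set
$$k=\log^*|X|,\qquad t=1+\Big\lceil\log_2\frac{2k+5}{\delta}\Big\rceil,\qquad p=\frac\varepsilon5.$$
Then $\gamma_k\le\delta$. Identify $X$ with $[|X|]\subseteq X_k$. Let $\mathcal B(D)$ keep each point of $D$ independently with probability $p$, and run $\mathtt{Point}_k$ on the points kept.

**Lemma 3.5** (compare [GKKMS24, Lemma 3.1]). *$\mathcal B$ is $(\varepsilon,\delta)$-DP.*

*Proof.* Fix $F$ and write $P(D)=\Pr[\mathcal B(D)\in F]$. On input $D+x$, the point $x$ is dropped with probability $1-p$. When it is kept, apply Theorem 3.4 to each subsample of $D$. This gives
$$(1-p)P(D)\le P(D+x)\le(1-p)P(D)+p\big(4P(D)+\delta\big).$$
Consequently $P(D+x)\le\frac{1+3p}{1-p}P(D+x')+\delta$ for all $x,x'$. Since $p\le1/5$, we have $\frac{1+3p}{1-p}\le1+5p\le e^\varepsilon$. ∎

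We finish with a version of the reduction of [BNSV15] from thresholds to interior points. It yields the formal statement of Theorem 1.2.

**Theorem 3.6.** *Let $X$ be a finite totally ordered domain and let $\varepsilon,\delta,\xi,\beta\in(0,1)$. There is an $(\varepsilon,\delta)$-DP algorithm $\mathcal A:(X\times\{0,1\})^n\to X$, with*
$$n=O\left(\frac{\log^*|X|\cdot\log\frac{\log^*|X|}{\delta}+\log\frac1\beta}{\xi\varepsilon}\right),$$
*that has the following guarantee. For every distribution $\mu$ on $X$ and every $u^*\in X$, given $n$ independent examples from $\mu$ labeled by $f_{u^*}$, it outputs $u$ satisfying $\Pr_{x\sim\mu}[f_u(x)\ne f_{u^*}(x)]\le\xi$ with probability at least $1-\beta$.*

*Proof.* Set
$$M=3t(k+1)+\lceil4\ln(2/\beta)\rceil,\qquad m=\lceil2M/p\rceil,\qquad n=\lceil2m/\xi\rceil.$$
This $n$ has the stated order. The learner takes the positively labeled points, adds $m$ copies of the point $1$, and lets $D$ consist of the $m$ largest points of the result. It outputs $u=\mathcal B(D)$ if this is an element of $X$, and $u=1$ otherwise.

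*Privacy.* Consider two samples that differ in one example, with arbitrary labels. Both resulting datasets contain the $m-1$ largest points among the padding and the shared positive examples. They therefore differ by at most one replacement, and Lemma 3.5 applies. The same argument covers inserting or deleting an example.

*Accuracy.* By the Chernoff bound, a binomial variable with mean at least $2\lambda$ is smaller than $\lambda$ with probability at most $e^{-\lambda/4}$. So $\mathcal B$ keeps at least $M$ points, except with probability $e^{-M/4}\le\beta/2$. When it does, Theorem 3.3 gives
$$\min D\le u\le\max D\le u^*,$$
and the error of $f_u$ is $\mu((u,u^*])$.

If $\mu([1,u^*])\le\xi$, this error is at most $\xi$. Otherwise let $z$ be the largest point with $\mu([z,u^*])>\xi$, so that $\mu((z,u^*])\le\xi$. Except with probability $e^{-m/4}\le\beta/2$, at least $m$ examples fall in $[z,u^*]$, and then $\min D\ge z$. With probability at least $1-\beta$ we thus have $z\le u\le u^*$, and the error is at most $\xi$. ∎

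The bound in Theorem 3.6 is $O\big(\frac{\log^*|X|}{\xi\varepsilon}\log^2\frac{\log^*|X|}{\beta\delta}\big)$, so it implies [CLNSS23, Theorem 3.9].
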